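# SEMI-MARKOV GAMES WITH AVERAGE COSTS: EXISTENCE AND NONEXISTENCE OF EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonzero-sum semi-Markov games with finitely many states and actions under the ratio-average cost criterion, without ergodicity assumptions. We show that (i) a two-player game with perfect information and deterministic sojourn times can fail to have ε-equilibria for all small ε, and that (ii) with two players, or with perfect information and any number of players, ε-equilibria exist for every ε > 0 if the sojourn times are observed and none of them is deterministic. In (ii) it is enough to exclude circuits of deterministic transitions and sojourn times on which two players have choices. Thus the existence of equilibria depends on the sojourn time distributions, although only their means appear in the criterion.

*2020 Mathematics Subject Classification*: 91A15, 90C40.

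*Key words and phrases*: semi-Markov games, ratio-average cost, ε-equilibrium, data transformation, war of attrition.

## 1. Introduction

We consider semi-Markov games (SMGs) with finite state and action sets. Each player minimizes a ratio-average cost: the expected cost of the first $n$ transitions divided by their expected duration, as $n\to\infty$. We ask whether ε-equilibria exist when no ergodicity condition is imposed. Theorem 3.3 shows that they need not, even for two players with perfect information. Theorem 3.4 shows that, for two players or under perfect information, every failure involves a deterministic circuit shared by two players.

Luque-Vásquez and Hernández-Lerma [10] solved the one-player problem on Borel spaces under drift and minorization conditions. Their work rests on two principles. The sojourn times matter only through their means, and the data transformation of Schweitzer [15] reduces the model to a Markov one. Under ergodicity conditions, the theory extends to zero-sum games [6, 8, 19] and to nonzero-sum games [13]. Without such conditions, the ratio criterion has been treated for finite control models [17] and for special classes of zero-sum games [12, 16].

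For finite *Markov* games, ergodicity is unnecessary. Zero-sum games have a value [11], and ε-equilibria exist for two players [20] and under perfect information [18]. The two principles suggest that the same is true of SMGs. Our results can be compared with this expectation as follows.

(a) The existence theorems of [18, 20] do not extend to SMGs. In our example the sojourn times take only the values $1$ and $1+\eta$, with $\eta>0$ arbitrarily small. The example also contradicts the assertion in [1] that finite perfect-information SMGs always have pure semi-stationary equilibria.

(b) The means do not determine whether equilibria exist. Suppose that the sojourn times are multiples of a fixed random variable. Then all finite two-player games have ε-equilibria for every ε > 0 if and only if that variable is *not* constant (Corollary 3.5).

(c) The failure needs both the nonzero-sum structure and the ratio criterion. Finite zero-sum SMGs always have a value. Finite two-player SMGs always have ε-equilibria for the time-average criterion, which agrees with the ratio criterion in ergodic control models [7]. Both facts follow quickly from the Markov theory (Proposition 3.6).

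Several of our tools are classical. Replacing a ratio by a parametrized difference is the method of fractional programming [4]. Equilibria of finite games with payoffs nonlinear in the probabilities are studied in [3]. Public signals are used to convexify equilibrium payoffs in [14]. Our signals, however, may be discrete and influenced by the players, so they are not a correlation device of that kind. We use instead a rounding argument of Shapley–Folkman type inside a fixed point problem. The example is built on a war of attrition (cf. [5]).

Section 2 describes the model, and Section 3 states the hypotheses and results. Section 4 contains preliminary facts. In Section 5 we associate a finite game with the SMG, and in Section 6 we use it to prove Theorem 3.4. Section 7 presents the example and the proof of Theorem 3.3.

**Terminology and notation.** A distribution is *degenerate* if it is a point mass. We write $\Delta_k$ for the set of probability vectors in $\mathbb R^k$. If $\pi$ is a profile of strategies, then $(\pi_i',\pi_{-i})$ is the profile in which player $i$ uses $\pi_i'$ instead of $\pi_i$.

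## 2. The semi-Markov game model

A *finite SMG* has players $i=1,\dots,N$, a finite state space $X$, and finite nonempty action sets $A_i(x)$. Let
$$\mathbf K:=\{(x,a):x\in X,\ a\in A_1(x)\times\dots\times A_N(x)\}.$$
For each pair $(x,a)\in\mathbf K$ we are given:

- a transition law $Q(\cdot\mid x,a)$ on $X$;
- a sojourn time distribution $F(\cdot\mid x,a)$ on $(0,\infty)$, with finite mean $\tau(x,a)$;
- expected costs $C_i(x,a)$, which may combine an immediate cost and a cost rate, as in [10].

Put $m:=\min\tau>0$ and $M:=\max\tau$.

At the decision epoch $T_n$, with $T_0:=0$, the state is $x_n$ and the players simultaneously choose the components of $a_n$. Given the past, the next state $x_{n+1}$ and the sojourn time $\delta_{n+1}=T_{n+1}-T_n$ are independent, with laws $Q(\cdot\mid x_n,a_n)$ and $F(\cdot\mid x_n,a_n)$.

Player $i$ is *active* at $x$ if $A_i(x)$ has at least two elements. The game has *perfect information* if at most one player is active at each state.

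**DEFINITION 2.1.** A *strategy* of player $i$ assigns, measurably, a probability on $A_i(x_n)$ to each history $(x_0,a_0,\delta_1,\dots,a_{n-1},\delta_n,x_n)$. The players randomize independently.

Thus, as in [10], the sojourn times are observed. We write $E_x^\pi$ for the expectation determined by a profile $\pi$ and an initial state $x$.

**DEFINITION 2.2.** The *ratio-average cost* of player $i$ is $J_i(\pi,x):=\limsup_n J_i^n(\pi,x)$, where
$$J_i^n(\pi,x):=\frac{E_x^\pi\sum_{k<n}C_i(x_k,a_k)}{E_x^\pi\sum_{k<n}\tau(x_k,a_k)}.\tag{1}$$

**DEFINITION 2.3.** A profile $\pi$ is an *ε-equilibrium at $x$* if
$$J_i(\pi,x)\le J_i((\pi_i',\pi_{-i}),x)+\varepsilon\quad\text{for all } i\text{ and }\pi_i'.$$
It is a *uniform ε-equilibrium at $x$, with cost $g\in\mathbb R^N$*, if there is $n_0$ such that, for all $n\ge n_0$, $i$ and $\pi_i'$,
$$J_i^n(\pi,x)\le g_i+\varepsilon,\qquad J_i^n((\pi_i',\pi_{-i}),x)\ge g_i-\varepsilon.\tag{2}$$

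A uniform ε-equilibrium is a $2\varepsilon$-equilibrium. Condition (2) is a game counterpart of the strong average optimality in [10].

**REMARK 2.4.** A *stochastic game* is an SMG with $\delta_n\equiv1$. We use three known facts about finite stochastic games.

(a) If $N\le 2$, there is a uniform ε-equilibrium at every state, for every ε > 0 [20].

(b) If $N=2$ and $C_2=-C_1$, its cost can be taken to be $(v,-v)$, where $v$ is the limit of the $n$-stage values [11].

(c) The conclusion of (a) holds for every $N$ under perfect information [18]. The profile in [18] has each player use a pure stationary optimal strategy against the coalition of the others [9], and the coalition punishes the first deviation with its own such strategy. These strategies guarantee $n$ times the value over $n$ stages, up to a bounded error. Hence the equilibrium is uniform.

## 3. The conditions and main results

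For $\lambda\in\mathbb R^N$, let $\Gamma_\lambda$ be the stochastic game with the same states, actions and transition law as the SMG, and with costs
$$C_i^\lambda:=C_i-\lambda_i\tau .$$

**ASSUMPTION 3.1.** For every $\lambda$ and every ε > 0, the game $\Gamma_\lambda$ has a uniform ε-equilibrium at every state.

By Remark 2.4, this holds automatically if $N\le2$ or if the game has perfect information.

A pair $(x,a)$ is *deterministic* if both $Q(\cdot\mid x,a)$ and $F(\cdot\mid x,a)$ are degenerate. A *deterministic circuit* is a finite nonempty sequence of deterministic pairs, each leading to the state of the next, and the last leading to the state of the first. Repetitions are allowed.

**ASSUMPTION 3.2.** For each deterministic circuit, at most one player is active at any of its states. That is, the circuit has no states $y,y'$, possibly equal, with one player active at $y$ and another at $y'$.

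This holds, in particular, if no sojourn time distribution is degenerate.

Our two main results follow. The first is proved in Section 7 and the second in Section 6.

**THEOREM 3.3.** *For every $\eta\in(0,1]$ there is a two-player SMG with perfect information, eight states, costs in $[0,8]$, and deterministic sojourn times in $\{1,1+\eta\}$, which has no $(\eta/1000)$-equilibrium at one of its states. It still has no $(\eta/2000)$-equilibrium at that state after any sufficiently small change of the costs and of the deterministic sojourn times.*

**THEOREM 3.4.** *A finite SMG that satisfies Assumptions 3.1 and 3.2 has a uniform ε-equilibrium at every state, for every ε > 0. In particular, Assumption 3.2 alone suffices if $N\le2$ or if the game has perfect information.*

The two theorems immediately give the following dichotomy.

**COROLLARY 3.5.** *Let $\xi$ be a positive random variable with mean $1$. Consider all finite two-player SMGs in which $F(\cdot\mid x,a)$ is the law of $\tau(x,a)\xi$. All these games have ε-equilibria, at every state and for every ε > 0, if and only if $\xi$ is nondegenerate. The same is true of the finite perfect-information games with any fixed number $N\ge2$ of players.*

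For comparison, define the *time-average cost* up to time $t$ by
$$\Phi_i^t(\pi,x):=\frac1t\,E_x^\pi\sum_{k:\,T_k\le t}C_i(x_k,a_k).$$
The next proposition does not require Assumption 3.2.

**PROPOSITION 3.6.** *Consider a finite SMG and a state $x$.*

*(a) If $N=2$ and $C_2=-C_1$, there is a number $v$ such that, for every ε > 0, the game has a uniform ε-equilibrium at $x$ with cost $(v,-v)$.*

*(b) If $N\le2$ or the game has perfect information, then for every ε > 0 there are $\pi$, $g$ and $t_0$ such that (2) holds with $\Phi_i^t$ in place of $J_i^n$, for all $t\ge t_0$.*

## 4. Preliminary results

Put
$$V_i^n(\lambda,\pi,x):=E_x^\pi\sum_{k<n}C_i^\lambda(x_k,a_k).$$

**LEMMA 4.1.** *(a) Suppose that the strategies in $\pi_{-i}$ ignore the sojourn times. Then any strategy of player $i$ can be replaced by one that also ignores them, without changing the law of $\{(x_k,a_k)\}$.*

*(b) Suppose that there is a constant $c$ such that, for all $n$, $i$ and $\pi_i'$,*
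$$V_i^n(\lambda,\pi,x)\le\varepsilon n+c,\qquad V_i^n(\lambda,(\pi_i',\pi_{-i}),x)\ge-\varepsilon n-c .$$
*Then $\pi$ is a uniform $(2\varepsilon/m)$-equilibrium of the SMG at $x$, with cost $\lambda$.*

*Proof.* (a) Given $(x_k,a_k)$, the variable $\delta_{k+1}$ is independent of $x_{k+1}$ and of the past, and the other players do not react to it. So player $i$ could draw the sojourn times privately. Averaging his action probabilities over these draws, conditionally on the past states and actions, gives the required strategy.

(b) By (1), $J_i^n-\lambda_i$ equals $V_i^n$ divided by a number that is at least $mn$. ∎

Let
$$b:=1+\max_{i,x,a}|C_i(x,a)|/m,\qquad \Lambda:=[-b,b]^N .$$
Then
$$C_i^\lambda\le-m\ \text{ if }\lambda_i=b,\qquad C_i^\lambda\ge m\ \text{ if }\lambda_i=-b.\tag{3}$$

*Proof of Proposition 3.6.* (a) For real $s$, the game $\Gamma_{(s,-s)}$ is zero-sum. Its value at $x$ is Lipschitz in $s$ and changes sign on $[-b,b]$, by (3). Let $v$ be a zero. Now apply Remark 2.4(b) and Lemma 4.1.

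(b) Fix $0<\kappa<m/4$, and round $\tau$ up to a multiple $\tau_\kappa$ of $\kappa$. Form a finite stochastic game in which the pair $(y,a)$ costs $C_i(y,a)/\kappa$ and is followed by $\tau_\kappa(y,a)/\kappa-1$ costless stages without choices, after which the state moves according to $Q$. Let $S_k:=\sum_{j<k}\tau_\kappa(x_j,a_j)$. The average cost of the first $\lfloor t/\kappa\rfloor+1$ stages of this game is
$$t^{-1}E\sum_{k:\,S_k\le t}C_i(x_k,a_k)+o(1),$$
uniformly in the strategies.

Take a uniform $(\varepsilon/2)$-equilibrium of this game (Remark 2.4) and use it in the SMG. By Lemma 4.1(a), it remains only to compare
$$n(t):=\#\{k:T_k\le t\}\quad\text{with}\quad n_\kappa(t):=\#\{k:S_k\le t\}.$$

Realize the sojourn times by one i.i.d. sequence for each pair in $\mathbf K$. The strong law of large numbers gives finite nonnegative random variables $Y,Y'$, not depending on the strategies, such that
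$$S_k-2\kappa k-Y\le T_k\le S_k+\kappa k+Y'\quad\text{for all }k.$$
We may take $Y$ to be a finite sum of maxima of random walks with negative drift and increments bounded above, so $EY<\infty$. The increments of $S_k$ are at least $m$. Therefore
$$|n(t)-n_\kappa(t)|\le c\,\bigl(\kappa t+Y+\min(Y',t)+1\bigr),$$
where $c$ depends only on $m$. The expectation of the right side is $c\kappa t+o(t)$. A small enough $\kappa$ gives the result. ∎

The next lemma chooses finitely many equilibria that cover all the games $\Gamma_\lambda$ with $\lambda\in\Lambda$.

**LEMMA 4.2.** *Suppose that Assumption 3.1 holds, and let $0<\varepsilon<m/2$. There exist an integer $k$, a continuous map $\alpha:\Lambda\to\Delta_k$, a constant $c$, and profiles $\pi^{l,y}$ and vectors $g^{l,y}$ $(1\le l\le k,\ y\in X)$ with the following property. If $\alpha_l(\lambda)>0$, then for all $n\ge0$, $i$, $y$ and all strategies $\pi_i'$ in the SMG,*
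$$V_i^n(\lambda,\pi^{l,y},y)\le n(g_i^{l,y}+2\varepsilon)+c,\tag{4}$$
$$V_i^n(\lambda,(\pi_i',\pi_{-i}^{l,y}),y)\ge n(g_i^{l,y}-2\varepsilon)-c.\tag{5}$$
*For such $l$ and $\lambda$, moreover, $g_i^{l,y}<0$ if $\lambda_i=b$, and $g_i^{l,y}>0$ if $\lambda_i=-b$.*

*Proof.* Cover $\Lambda$ by finitely many open sup-norm balls of radius $\varepsilon/M$, with centers $\lambda^1,\dots,\lambda^k$. Let $\alpha$ be a partition of unity subordinate to this cover. Let $\pi^{l,y}$ be a uniform ε-equilibrium of $\Gamma_{\lambda^l}$ at $y$, with cost $g^{l,y}$.

If $\alpha_l(\lambda)>0$, then $|C_i^\lambda-C_i^{\lambda^l}|\le\varepsilon$. Together with Lemma 4.1(a), this gives (4) and (5) for large $n$. The constant $c$ takes care of the other $n$. The last assertion follows from (3)–(5), with $\pi_i'=\pi_i^{l,y}$, because $2\varepsilon<m$. ∎

**LEMMA 4.3.** *For all positive integers $k$ and $r$ there are continuous maps $\beta_1,\dots,\beta_r:\Delta_k\to\Delta_k$ such that, for each $\alpha\in\Delta_k$:*

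*(a) $\beta_{s,l}(\alpha)>0$ only if $\alpha_l>0$;*

*(b) at most $k-1$ of the vectors $\beta_1(\alpha),\dots,\beta_r(\alpha)$ are not vertices of $\Delta_k$.*

*Proof.* Cut $[0,1]$ into consecutive intervals $I_1,\dots,I_k$ of lengths $\alpha_1,\dots,\alpha_k$. Let $\beta_{s,l}(\alpha)$ be $r$ times the length of $I_l\cap[(s-1)/r,s/r]$. Continuity and (a) are clear. The vector $\beta_s(\alpha)$ is a vertex unless one of the $k-1$ cut points lies in $((s-1)/r,s/r)$. ∎

The bound in (b) does not depend on $r$, and this is what we shall use.

## 5. The associated finite game

In this section and the next, Assumptions 3.1 and 3.2 hold. Fix an initial state $x$, a number $0<\varepsilon<m/2$, and the objects given by Lemma 4.2. Put $\nu:=|X|$. Let $B$ be an upper bound for all $|g_i^{l,y}|$ and for all $|C_i^\lambda|$ with $\lambda\in\Lambda$.

Draw an arc from $y$ to $y'$ for each deterministic pair $(y,a)$ that leads to $y'$. The strongly connected components of this graph will be called *classes*. A pair $(y,a)$ is *internal* if it is deterministic and leads to a state in the class of $y$. Every other pair is an *exit*.

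A class is *cyclic* if it has an internal pair. A class that is not cyclic consists of a single state. All the states of a cyclic class lie on a common deterministic circuit. So, by Assumption 3.2, at most one player is active in the class. We call him its *owner*; if nobody is active, the owner is player 1.

If $F(\cdot\mid y,a)$ is nondegenerate, fix a number $t(y,a)$ with $0<F(t(y,a)\mid y,a)<1$. The *signal* of the pair $(y,a)$ consists of the next state and, in the nondegenerate case, the indicator of $\{\delta\le t(y,a)\}$. Signals take finitely many values. There is $\varrho\in(0,1)$ such that every value of the signal of a nondeterministic pair has probability at most $\varrho$. Choose a positive integer $q$ with
$$2Bk\varrho^q\le\varepsilon.\tag{6}$$

**DEFINITION 5.1.** For $\lambda\in\Lambda$, the *associated finite game* $G(\lambda)$ starts at $x$ and has at most $\nu q$ rounds. A round that starts at $y$ is played as follows.

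(a) If the class of $y$ is not cyclic, the players simultaneously choose an action profile $a$ at $y$. The pair $(y,a)$ is then an exit.

(b) If the class is cyclic, its owner chooses a *plan*. This is either an exit $(y',a)$ with $y'$ in the class, or a simple cycle of internal pairs in the class. If he chooses a cycle, the game ends, and each player $i$ pays the arithmetic mean of $C_i^\lambda$ over the cycle.

After an exit its signal is drawn, and the next round starts at the new state. All moves and signals are public.

The histories with $\nu q$ exits and their signals are called *leaves*. Number them $1,\dots,r$, and let $y_s$ be the last state of leaf $s$. At that leaf, player $i$ pays
$$\sum_{l=1}^k\beta_{s,l}(\alpha(\lambda))\,g_i^{l,y_s},\tag{7}$$
with $\beta_s$ as in Lemma 4.3. There are no other payments.

The game tree does not depend on $\lambda$. We write $G_i(\lambda,\rho)$ for the expected payment of player $i$ under a profile $\rho$ of mixed strategies.

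**LEMMA 5.2.** *Under every profile, each leaf has probability at most $\varrho^q$.*

*Proof.* A deterministic exit follows an arc from one class to a different class. The graph of classes is acyclic, so at most $\nu-1$ consecutive exits can be deterministic. Each leaf therefore contains at least $q$ nondeterministic exits. Its probability is at most the product of the probabilities of their signals. ∎

**LEMMA 5.3.** *There exist $\lambda\in\Lambda$ and a Nash equilibrium $\rho$ of $G(\lambda)$ such that $G_i(\lambda,\rho)=0$ for all $i$.*

*Proof.* The function $G_i$ is continuous in $(\lambda,\rho)$ and linear in each $\rho_j$. Associate with $(\lambda,\rho)$ the set of all $(\lambda',\rho')$ such that, for each $i$:

- $\rho_i'$ is a best reply to $\rho_{-i}$ in $G(\lambda)$;
- $\lambda_i'$ is the point of $[-b,b]$ nearest to $\lambda_i+G_i(\lambda,\rho)$.

Kakutani's theorem gives a fixed point $(\lambda,\rho)$, and $\rho$ is an equilibrium of $G(\lambda)$.

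If $G_i(\lambda,\rho)>0$, the fixed point property forces $\lambda_i=b$. But then every payment of player $i$ is negative, by (3) and Lemmas 4.2 and 4.3(a). This is a contradiction. The case $G_i(\lambda,\rho)<0$ is excluded in the same way. ∎

## 6. Proof of Theorem 3.4

Let $(\lambda,\rho)$ be as in Lemma 5.3. By Kuhn's theorem we may regard $\rho$ as a profile of behavior strategies.

*Rounding.* For each leaf $s$ choose $l(s)$ with $\beta_{s,l(s)}(\alpha(\lambda))>0$. Then $\alpha_{l(s)}(\lambda)>0$, so (4) and (5) apply to $l(s)$. Let $G'$ be the game obtained from $G(\lambda)$ by replacing (7) with $g_i^{l(s),y_s}$.

By Lemma 4.3(b), the payments change at fewer than $k$ leaves, and they change by at most $2B$. By Lemma 5.2 and (6), the expected payments in the two games differ by at most ε under *every* profile. Hence
$$G_i'(\rho)\le\varepsilon,\qquad G_i'(\rho_i',\rho_{-i})\ge-\varepsilon\quad\text{for all } i\text{ and }\rho_i'.\tag{8}$$

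*The profile.* Divide the play of the SMG into rounds, each ending with an exit. Retaining only the exits and their signals turns a history of the SMG into a history of $G'$. Define a profile $\pi$ as follows.

- In a class that is not cyclic, the players choose their actions according to $\rho$.
- At the start of a round in a cyclic class, the owner draws a plan according to $\rho$. He follows a shortest path of internal pairs to the chosen exit or cycle. He then takes the exit, or repeats the cycle forever.
- When $\nu q$ exits have produced the leaf $s$, the players forget the past and use $\pi^{l(s),y_s}$.

Drawing a plan privately is equivalent to using a strategy in the sense of Definition 2.1: take the conditional probability of the next action given the history. Below, $c_1,c_2$ denote constants independent of $n$ and of any deviation.

*The cost of $\pi$.* Under $\pi$, the play reaches a leaf or a chosen cycle within $\nu^2q$ transitions, and these outcomes have the same law as in $G'$ under $\rho$. Apply (4) after a leaf, and use periodicity on a cycle. With (8), this gives
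$$V_i^n(\lambda,\pi,x)\le nG_i'(\rho)+2\varepsilon n+c_1\le3\varepsilon n+c_1.\tag{9}$$

*The cost of a deviation.* Fix a player $i$ and a strategy $\pi_i'$, and consider the play under $(\pi_i',\pi_{-i})$. For a node $h$ of $G'$, let $W(h)$ be the least expected payment of player $i$ from $h$ against $\rho_{-i}$. Then $|W|\le B$. At the root, $W\ge-\varepsilon$ by (8).

Let $h_j$ be the node of $G'$ reached at the $j$th epoch, just before $a_j$ is chosen. Here a plan of another player counts as played as soon as it is drawn, and an exit chosen by player $i$ counts as played when he takes it. After a terminal node is reached, $h_j$ remains constant.

Internal moves within a round do not change the node. Every change of node results from moves of the other players according to $\rho_{-i}$, from signals, or from a move of player $i$ that is available in $G'$. By backward induction in $G'$, the sequence $W(h_j)$ is therefore a submartingale for the filtration generated by the history and the plans drawn. Thus
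$$E\,W(h_j)\ge-\varepsilon\quad\text{for all }j.\tag{10}$$

We claim that, in each of the first $\nu q$ rounds, the sum of
$$C_i^\lambda(x_j,a_j)-W(h_j)$$
over the epochs $j<n$ of that round is at least $-4B\nu$. There are three cases.

1. The class is not cyclic, or another player owns it and has drawn an exit. Then the round has at most $\nu$ epochs, and each term is at least $-2B$.

2. Another player owns the class and has drawn a cycle. Then $W(h_j)$ is the mean of $C_i^\lambda$ over that cycle. Each complete turn contributes zero, and at most $2\nu$ other terms remain.

3. Player $i$ owns the class. His walk decomposes into simple cycles of internal pairs and at most $\nu$ other pairs. The node $h_j$ is constant during the round, and each of these cycles is a plan available at that node. So the mean of $C_i^\lambda$ over each cycle is at least $W(h_j)$.

This proves the claim.

Finally, suppose that the leaf $s$ is reached at an epoch $\sigma\le n$. Then $W(h_j)=g_i^{l(s),y_s}$ for $j\ge\sigma$. By (5), the conditional expectation of the sum of the same terms over $\sigma\le j<n$ is at least $-2\varepsilon n-c$. Adding these estimates and using (10), we obtain
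$$V_i^n(\lambda,(\pi_i',\pi_{-i}),x)\ge\sum_{j<n}E\,W(h_j)-2\varepsilon n-c_2\ge-3\varepsilon n-c_2.\tag{11}$$

By (9), (11) and Lemma 4.1(b), $\pi$ is a uniform $(6\varepsilon/m)$-equilibrium at $x$, with cost $\lambda$. Since ε can be taken arbitrarily small, the theorem follows. ∎

## 7. Example: a game without equilibria

Fix $\eta\in(0,1]$. The states are $0,1,2,3,s_1,s_2,L,R$, and the initial state is $0$.

- From $0$, the game moves to $1$ or to $3$, each with probability $1/2$.
- At $i\in\{1,2\}$, player $i$ either *stops*, which leads to $s_i$, or *waits*, which leads to the state $3-i$.
- At $3$, player 1 chooses the next state, $L$ or $R$.
- The states $s_1,s_2,L,R$ are absorbing, and there are no other choices.

The sojourn times are deterministic. They and the costs depend only on the state:

| state | $0,3$ | $1,2$ | $s_1$ | $s_2$ | $L$ | $R$ |
|---|---|---|---|---|---|---|
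| $\tau$ | $1$ | $1+\eta$ | $1$ | $1$ | $1+\eta$ | $1$ |
| $C_1$ | $0$ | $6+2\eta$ | $6$ | $0$ | $\eta$ | $0$ |
| $C_2$ | $0$ | $2+2\eta$ | $0$ | $2$ | $0$ | $4$ |

Assumption 3.2 fails only because of the circuit $1\to2\to1$.

The idea is the following. Each player wants the other to stop. Player $i$ prefers stopping to waiting forever exactly when his overall cost $J_i$ is below $2$. The choice at state $3$ ensures that someone is always willing to stop, so in equilibrium one particular player must stop almost surely. The costs are arranged so that this player is then unwilling to do so.

Since the sojourn times are deterministic, exactly one history leads to the $n$th visit to state $i\in\{1,2\}$. The behavior of player $i$ there is thus described by the law of the visit $\xi_i\in\{1,2,\dots,\infty\}$ at which he stops. Every law is feasible, and $\xi_1,\xi_2$ are independent. In addition, player 1 chooses the probability $\ell$ of $L$ at state $3$. Put
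$$p_i:=P(\xi_i<\infty),\qquad r_i:=p_i(1-p_{3-i}),$$
$$u_1:=P(\xi_1\le\xi_2<\infty),\qquad u_2:=P(\xi_2<\xi_1<\infty).$$
Starting from state $1$, the play ends in $s_i$ with probability $w_i:=r_i+u_i$. It never stops with probability $w_0:=(1-p_1)(1-p_2)$. Note that $u_1+u_2=p_1p_2$.

By bounded convergence, the ratio (1) converges to $J_i=Z_i/Z_0$, where
$$\begin{aligned}Z_0&=2+\eta(w_0+\ell),\\ Z_1&=6w_1+(6+2\eta)w_0+\eta\ell,\\ Z_2&=2w_2+(2+2\eta)w_0+4(1-\ell).\end{aligned}\tag{12}$$
In particular, it makes no difference whether $J_i$ is defined by an upper or a lower limit.

**LEMMA 7.1.** *Consider an ε-equilibrium at $0$, and put $e:=4\varepsilon/\eta$. Then:*

*(a) $w_0(2-J_i)\le e$ for $i=1,2$;*

*(b) $(1-\ell)(J_1-1)\le e$ and $\ell(1-J_1)\le e$;*

*(c) $p_1p_2\le e$;*

*(d) $r_i(J_i-2)\le e$ for $i=1,2$.*

*Proof.* Suppose that a deviation of player $i$ changes $Z_i$ and $Z_0$ by $\Delta Z_i$ and $\Delta Z_0$. The new denominator is at most $4$, so the equilibrium condition gives
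$$D:=\Delta Z_i-J_i\,\Delta Z_0\ge-4\varepsilon.\tag{13}$$
This inequality also holds for limits of deviations.

(a) Replace $\xi_i$ by $\min(\xi_i,n)$ and let $n\to\infty$. This moves the mass $w_0$ from the outcome "never" to $s_i$. By (12), $D=\eta w_0(J_i-2)$.

(b) Changing $\ell$ to $\ell'$ gives $D=\eta(\ell'-\ell)(1-J_1)$. Take $\ell'=1$ and $\ell'=0$.

(c) Replace every finite value of $\xi_i$ by $n$, and let $n\to\infty$. This moves the mass $u_i$ from $s_i$ to $s_{3-i}$, and leaves $w_0$ unchanged. So $D=-6u_1$ for player 1, and $D=-2u_2$ for player 2. By (13),
$$p_1p_2=u_1+u_2\le 8\varepsilon/3\le e.$$

(d) Replace $\xi_i$ by $\infty$. This moves the mass $u_i$ as in (c), and moves the mass $r_i$ from $s_i$ to "never". Hence $D\le\eta r_i(2-J_i)$. ∎

*Proof of Theorem 3.3.* Suppose that there is an ε-equilibrium at $0$ with $\varepsilon=\eta/1000$, so that $e=0.004$.

We first show that $w_0\le2e$. If $J_1\le3/2$, this follows from Lemma 7.1(a). If $J_1>3/2$, then $1-\ell\le2e$ by (b). In that case (12) gives
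$$Z_2-Z_0\le\eta(w_0-\ell)+4(1-\ell)\le5(1-\ell)\le10e.$$
So $J_2\le1+5e<3/2$, and (a) again gives $w_0\le2e$.

Together with (c), this yields
$$r_1+r_2=1-w_0-p_1p_2\ge1-3e,\qquad r_1r_2=w_0\,p_1p_2\le2e^2.$$
The larger of $r_1,r_2$ is thus at least $0.49$, and the smaller is at most $5e^2\le e$. Consequently, the larger is at least $1-4e>0.98$.

Suppose that $r_1>0.98$. Then
$$Z_1-2Z_0=6(w_1+w_0)-4-\eta\ell\ge0.88.$$
Since $Z_0\le4$, we get $J_1\ge2.22$. This contradicts (d).

Suppose that $r_2>0.98$. Then $w_0+w_1\le0.02$, and so
$$J_1\le\frac{0.16+\eta\ell}{2+\eta\ell}<\frac12 .$$
By (b), $\ell\le2e$. It follows that $Z_2\ge5.9$ and $Z_0\le2.03$, so $J_2>2.9$. This again contradicts (d).

Thus there is no $(\eta/1000)$-equilibrium at $0$.

For the last assertion, observe that deterministic sojourn times carry no information. Changing their values, or the costs, therefore leaves the strategies unchanged. A sufficiently small change moves every ratio (1) by at most $\eta/4000$. An $(\eta/2000)$-equilibrium of the new game would then be an $(\eta/1000)$-equilibrium of the original one. ∎

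**REMARK 7.2.** (a) Let the sojourn time at state $0$ be $1-\zeta$ or $1+\zeta$, with equal probabilities, where $0<\zeta<1$. No mean changes, but the game now has an exact equilibrium. The first sojourn time designates one player, who always stops, while the other always waits. Player 1 chooses $L$. Then
$$J_1=\frac{3+\eta}{2+\eta}\in(1,2),\qquad J_2=\frac1{2+\eta}<2 .$$
The formulas in the proof of Lemma 7.1 show that $D\ge0$ for every deviation.

(b) If strategies may not depend on the sojourn times, then only the means matter. In that version of the model, the example has no $(\eta/1000)$-equilibrium for *any* sojourn time distributions with the stated means.

(c) The order $\eta$ in Theorem 3.3 cannot be improved. If $1\le\tau\le1+\eta$ and $|C_i|\le8$, then (1) differs from the average cost per stage by at most $8\eta$. By Remark 2.4(a) and Lemma 4.1(a), every such two-player game has a $17\eta$-equilibrium.

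Assumption 3.2 can be checked in polynomial time. Without it, the existence question for an individual game is hard.

**PROPOSITION 7.3.** *Given a state of a finite two-player SMG with rational data and deterministic sojourn times in $\{1,2\}$, it is NP-hard to decide whether there is an ε-equilibrium at that state for every ε > 0.*

*Proof.* It is NP-hard to decide whether a bimatrix game has a Nash equilibrium in which the cost of player 1 is at most a given number [2]. By adding a constant to his costs, we may take this number to be $9/4$.

Build an SMG in which player 1 first chooses between two branches. One is the example above, with $\eta=1$. In the other, the bimatrix game is played once, and the play is absorbed in a state whose costs are the resulting entries. All sojourn times outside the example equal $1$.

By (12), player 1 guarantees $J_1\le9/4$ in the example by always waiting and choosing $L$. Player 2 guarantees $J_1\ge9/4$ there by always waiting.

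Suppose that the bimatrix game has an equilibrium of the required kind. Let player 1 choose that branch, let both play that equilibrium, and let player 2 always wait in the example. This is an equilibrium of the SMG.

Conversely, suppose that it has none, but that the SMG has $\varepsilon_n$-equilibria with $\varepsilon_n\to0$. Pass to a subsequence along which the probability of the bimatrix branch converges to some $\theta$, and the mixed actions in that branch converge. If $\theta=0$, we obtain approximate equilibria of the example with errors tending to zero, contrary to Theorem 3.3.

If $\theta>0$, the limiting mixed actions form a Nash equilibrium of the bimatrix game, so its cost to player 1 exceeds $9/4$. His overall cost is at most $9/4+\varepsilon_n$. It is a weighted mean of his costs in the two branches, and the weight of the bimatrix branch is bounded away from zero. By choosing the example with probability one, and playing there as before, he therefore gains an amount bounded away from zero. This is a contradiction. ∎

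## References

[1] K. G. Bakshi and S. Sinha, *On non-cooperative perfect information semi-Markov games*, arXiv:2201.12612 (2022).

[2] V. Conitzer and T. Sandholm, *New complexity results about Nash equilibria*, Games Econom. Behav. 63 (2008), 621–641.

[3] V. P. Crawford, *Equilibrium without independence*, J. Econom. Theory 50 (1990), 127–154.

[4] W. Dinkelbach, *On nonlinear fractional programming*, Management Sci. 13 (1967), 492–498.

[5] K. Hendricks, A. Weiss and C. Wilson, *The war of attrition in continuous time with complete information*, Internat. Econom. Rev. 29 (1988), 663–680.

[6] A. Jaśkiewicz, *Zero-sum semi-Markov games*, SIAM J. Control Optim. 41 (2002), 723–739.

[7] —, *On the equivalence of two expected average cost criteria for semi-Markov control processes*, Math. Oper. Res. 29 (2004), 326–338.

[8] A. K. Lal and S. Sinha, *Zero-sum two-person semi-Markov games*, J. Appl. Probab. 29 (1992), 56–72.

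[9] T. M. Liggett and S. A. Lippman, *Stochastic games with perfect information and time average payoff*, SIAM Rev. 11 (1969), 604–607.

[10] F. Luque-Vásquez and O. Hernández-Lerma, *Semi-Markov control models with average costs*, Appl. Math. (Warsaw) 26 (1999), 315–331.

[11] J.-F. Mertens and A. Neyman, *Stochastic games*, Internat. J. Game Theory 10 (1981), 53–66.

[12] P. Mondal, *On zero-sum two-person undiscounted semi-Markov games with a multichain structure*, Adv. Appl. Probab. 49 (2017), 826–849.

[13] A. S. Nowak and A. Jaśkiewicz, *Nonzero-sum semi-Markov games with the expected average payoffs*, Math. Methods Oper. Res. 62 (2005), 23–40.

[14] A. S. Nowak and T. E. S. Raghavan, *Existence of stationary correlated equilibria with symmetric information for discounted stochastic games*, Math. Oper. Res. 17 (1992), 519–526.

[15] P. J. Schweitzer, *Iterative solution of the functional equations of undiscounted Markov renewal programming*, J. Math. Anal. Appl. 34 (1971), 495–501.

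[16] S. Sinha and K. G. Bakshi, *On zero-sum two person perfect information semi-Markov games*, arXiv:2201.00179 (2022).

[17] S. Sinha and P. Mondal, *Semi-Markov decision processes with limiting ratio average rewards*, J. Math. Anal. Appl. 455 (2017), 864–871.

[18] F. Thuijsman and T. E. S. Raghavan, *Perfect information stochastic games and related classes*, Internat. J. Game Theory 26 (1997), 403–408.

[19] O. Vega-Amaya, *Zero-sum average semi-Markov games: fixed-point solutions of the Shapley equation*, SIAM J. Control Optim. 42 (2003), 1876–1894.

[20] N. Vieille, *Two-player stochastic games I: A reduction; II: The case of recursive games*, Israel J. Math. 119 (2000), 55–91 and 93–126.
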